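# Sparse robust models for chance-constrained 0–1 problems with bounded, arbitrarily dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klopfenstein proved that a chance-constrained 0–1 program with coefficients in intervals is solved by one member of a family of robust problems indexed by the $2^n$ subsets of variables. This paper reduces the number of robust problems, with no assumption on dependence, when right-hand sides may be exceeded by $t$ and the risk by $\theta$. For $m$ joint rows with coefficients in $[0,1]$ and solutions with at most $k$ ones, $\exp(O(\Phi))$ problems reach the optimal value, where $\Phi=\ln(2n/k)\min\{k,(k/t)^2\ln(m/\theta)\}$. In the worst case, $\exp(\Omega(\Phi))$ are needed in any objective-independent family of convex sets whose points all meet the relaxed constraint. Both bounds hold for large $k$, small $t/k$, risk $\varepsilon\le1/8$ and $0<\theta\le\varepsilon/4$. With $N$ scenarios, the upper bound holds for $\theta=0$, with $N$ in the role of $1/\theta$. We deduce a randomized approximation scheme, relaxing neither capacity nor risk, for knapsack problems with explicit scenarios, a fixed number of rows and weights that vary by a bounded factor. It is quasi-polynomial in general, and polynomial when capacities are at least a fixed fraction of the total weight.

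**Keywords.** Integer linear programming, chance constraints, robust optimization, approximation scheme.

**Mathematics Subject Classification.** 90C10, 90C15, 68W25.

## 1. Introduction

A chance constraint [3] asks that a decision be feasible with a prescribed probability, and generally defines a non-convex set. A robust linear constraint asks for feasibility over a whole uncertainty set. It is convex and often has a compact formulation [2]. It is therefore natural to attack the first model through the second.

Klopfenstein [10, Theorem 3.1] showed that this is always possible for 0–1 programs whose coefficients lie in intervals. His robust problems are indexed by a subset of the variables and by one budget per row. Whatever the distribution, there is a choice $(I^*,\gamma^*)$ for which every robust optimum is a chance-constrained optimum. However, $I^*$ is the support of the unknown optimal solution, so there are $2^n$ candidates. The algorithms of [10] fix the subset and are heuristics, exact in special cases such as those of [11].

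Approximation guarantees have since been obtained mainly for independent coefficients. Gaussian knapsacks are treated in [8, 9], general distributions with relaxed capacity and risk in [13], and several classes of distributions with exact capacity in [7]. For dependent coefficients, one can use safe convex approximations based on the conditional value-at-risk (CVaR) [5, 16], recently tightened in [4]. These need not be close to optimal. Exact scenario formulations use one binary variable per scenario, see [21] and the survey [12].

The work closest to ours in method comes from approximation algorithms. Cheng et al. [6] build on the sparsification argument of Maurey [17] and of Lipton, Markakis and Mehta [14]. They enumerate $n^{O(\ln(1/\theta)/t^2)}$ sparse vectors to optimize, over the simplex, quantities such as the fraction of satisfied scenarios with relaxed thresholds. Arora, Karger and Karpinski [1] solve dense combinatorial problems by guessing the solution on a small random sample of variables. Our sampling step interpolates between these two known devices.

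The aim of this paper is a constructive and quantitatively tight form of Klopfenstein's theorem that keeps its freedom from distributional assumptions. Given a tolerance on the right-hand sides, Section 3 replaces $I^*$ by a small set taken from a short list, with no loss in objective value. For instance, with coefficients in $[0,1]$, tolerance $\eta n$ and $N$ scenarios, $(2mN)^{O(1/\eta^2)}$ robust problems suffice at the exact risk level, for any number $m$ of joint rows. Section 4 proves a matching lower bound, for a positive risk tolerance, on families of safe convex sets. Section 5 removes the tolerance for knapsack problems with boundedly varying weights, at the price of a factor $1-\eta$ in profit. To our knowledge, neither the tight count nor such a scheme for arbitrarily dependent weights was known.

## 2. Problems and formulations

### 2.1. Chance-constrained 0–1 programs

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$, and let $X\subseteq\{0,1\}^n$ describe the deterministic constraints. The matrix $A$ is random, with $A_{ji}\in[\underline A_{ji},\overline A_{ji}]$. Its distribution $P$ is otherwise arbitrary. For $\varepsilon\in[0,1)$, the problem CCILP is

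$$\max\{cx:\ x\in X,\ P(Ax\le b)\ge1-\varepsilon\}.\tag{2.1}$$

Fix tolerances $t_j>0$ for $j\in J$, and $\theta\in[0,1]$. The value $\theta=0$ is allowed only when $P$ is supported on a finite number $N$ of scenarios. A point $x\in[0,1]^n$ is *safe* if

$$P(Ax\le b+t)\ge1-\varepsilon-\theta .$$

To treat both cases together, we introduce a measure $Q$ and a number $\bar\theta$. If $\theta>0$, let $Q=P$ and $\bar\theta=\theta$. If $\theta=0$, let $Q$ be uniform on the scenarios and $\bar\theta=1/N$. In both cases, every event $F$ satisfies

$$Q(F)\le\bar\theta/2\ \Longrightarrow\ P(F)\le\theta/2.\tag{2.2}$$

Choose positive numbers $w_i\ge\max_j(\overline A_{ji}-\underline A_{ji})/t_j$, and set

$$B_{ji}=(A_{ji}-\underline A_{ji})/t_j\in[0,w_i],\qquad W=\sum_{i\in I}w_i .$$

Let $\lambda\ge1$ be such that $wx\le\lambda$ for all $x\in X$. One may always take $\lambda=\max\{1,W\}$.

### 2.2. A sparse robust model

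We use the following parameters, whose constants are not optimized:

$$p=\lceil\ln(8m/\bar\theta)\rceil,\qquad\alpha=\frac{\bar\theta}{2m},\qquad h=10^4\lambda p,\qquad\pi_i=\min\{1,hw_i\}.$$

For $I'\subseteq I$, let $y(I')$ be the vector with entries $1/\pi_i$ on $I'$ and $0$ elsewhere. For a budget vector $\gamma$, consider the event

$$G(I',\gamma)=\{By(I')\le\gamma\}.$$

It limits the weighted deviations of the columns of $I'$ only. Let $Z(I',\gamma)$ be the set of random variables $\zeta$ that vanish outside $G(I',\gamma)$ and satisfy $0\le\zeta\le1/\alpha$ and $E_Q[\zeta]=1$. The problem SRILP$(I',\gamma)$ is to maximize $cx$ over $x\in X$ subject to

$$E_Q[\zeta\,(A_jx-b_j)]\le t_j,\qquad\forall j\in J,\ \forall\zeta\in Z(I',\gamma).\tag{2.3}$$

This is a robust integer program. It requires $\tilde Ax\le b+t$ for every $\tilde A$ in the convex set $\{E_Q[\zeta A]:\zeta\in Z(I',\gamma)\}$, whose members respect the given intervals. The set is the CVaR uncertainty set [5, 19] restricted to the event $G(I',\gamma)$. Unlike the model of [10], it depends on the distribution.

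The pair $(I',\gamma)$ is *admissible* if $P(G(I',\gamma))\ge1-\varepsilon-\theta/2$.

Budgets are taken from a grid $\Gamma=\prod_j\Gamma_j$. If the row $\underline A_j$ is zero, $\Gamma_j$ has the single element $b_j/t_j+1/4$. Otherwise, $\Gamma_j$ consists of the positive multiples of $1/2$ up to $\lambda+3/4$. Thus $|\Gamma|\le(2\lambda+2)^{m'}$, where $m'$ is the number of non-zero rows of $\underline A$. For a non-negative matrix, one can always obtain $|\Gamma|=1$ by setting $\underline A=0$, at the price of a larger $w$.

## 3. On the link between SRILP and CCILP

Define

$$K=\big(e(1+W/\lambda)\big)^{8h\lambda}=(2+W/\lambda)^{O(\lambda^2\ln(8m/\bar\theta))}.$$

**Theorem 3.1.** *In the setting of Section 2, the following hold.*

1. *If $(I',\gamma)$ is admissible, every $x\in[0,1]^n$ satisfying (2.3) is safe.*
2. *There is a list $\mathcal L$ of at most $2K$ subsets of $I$, each of size at most $8h\lambda$, such that every feasible solution of CCILP is feasible for SRILP$(I',\gamma)$ for some admissible $(I',\gamma)\in\mathcal L\times\Gamma$. The list does not depend on $b$, $c$ or $\varepsilon$.*
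3. *From $w$, $\lambda$ and $p$ alone, one can draw a list of at most $2nK$ such subsets that has this covering property with probability at least $1-2^{-n}$.*

*In particular, if CCILP is feasible, let $(I^*,\gamma^*)\in\mathcal L\times\Gamma$ be an admissible pair with the largest robust optimal value. Then every optimal solution of SRILP$(I^*,\gamma^*)$ is safe, and its value is at least the optimal value of CCILP.*

The proof uses the seminorm

$$\|z\|=\Big(\sum_{j\in J}E_Q|B_jz|^p\Big)^{1/p}.$$

Suppose that $\|z\|\le3e/100$, a number smaller than $1/(4e)$. Markov's inequality gives $Q(\max_j|B_jz|>1/4)\le e^{-p}\le\bar\theta/2$. Hence, by (2.2),

$$P\big(\max_j|B_jz|>1/4\big)\le\theta/2.\tag{3.1}$$

Moreover, if $0\le\zeta\le1/\alpha$ and $E_Q[\zeta]=1$, Jensen's inequality and $1/\alpha\le e^p$ give

$$E_Q[\zeta|B_jz|]\le\big(E_Q[\zeta|B_jz|^p]\big)^{1/p}\le e\|z\|\le1/4.\tag{3.2}$$

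**Lemma 3.1.** *Let $x$ be feasible for CCILP, and let $s_j=(b_j-\underline A_jx)/t_j$. Suppose that $\|y(I')-x\|\le3e/100$ and*

$$\min\{s_j,\lambda\}+1/4\le\gamma_j\le s_j+3/4,\qquad\forall j\in J.\tag{3.3}$$

*Then $(I',\gamma)$ is admissible and $x$ satisfies (2.3).*

*Proof.* Write $y=y(I')$. If $Ax\le b$, then $B_jx\le\min\{s_j,\lambda\}$ for all $j$. If in addition $\max_j|B_j(y-x)|\le1/4$, then $By\le\gamma$. By (3.1), $P(G(I',\gamma))\ge1-\varepsilon-\theta/2$.

Let $\zeta\in Z(I',\gamma)$. We have $B_jy\le\gamma_j$ wherever $\zeta>0$, so (3.2) yields

$$E_Q[\zeta(B_jx-s_j)]\le E_Q[\zeta(\gamma_j-s_j)]+1/4\le1.$$

Multiplying by $t_j$ gives (2.3). □

From now on, $\Pr$ and $\mathbf E$ refer to auxiliary random choices, independent of $A$.

**Lemma 3.2.** *Let $x\in[0,1]^n$ satisfy $wx\le\lambda$. Let $y$ have independent coordinates and mean $x$. Suppose that each $y_i$ is either constant or satisfies $0\le w_iy_i\le1/h$. Then $\Pr(\|y-x\|\le e/100)\ge3/4$.*

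*Proof.* Fix $A$ and $j$. Let $Y_i=B_{ji}y_i$ and $D=\sum_i(Y_i-\mathbf EY_i)=B_j(y-x)$. Each non-constant $Y_i$ lies in $[0,1/h]$, and $\sum_i\mathbf EY_i\le\lambda$. Since $e^v\le1+v+v^2$ for $|v|\le1$, such a variable satisfies

$$\mathbf Ee^{uY_i}\le\exp\big(u\,\mathbf EY_i+u^2\,\mathbf EY_i/h\big)\qquad\text{for }|u|\le h.$$

Taking $u=100p\le h$, we get $\mathbf Ee^{\pm uD}\le\exp(\lambda u^2/h)=e^p$. The elementary inequality $|D|^p\le(p/(eu))^pe^{u|D|}$ then gives $\mathbf E|D|^p\le2\cdot100^{-p}$.

Integrate with respect to $Q$ and sum over $j$. As $e^p\ge8m$,

$$\mathbf E\|y-x\|^p\le2m\cdot100^{-p}\le\tfrac14(e/100)^p.$$

Markov's inequality completes the proof. □

*Proof of Theorem 3.1.* For the first assertion, let $F_j=G(I',\gamma)\cap\{A_jx>b_j+t_j\}$. If $Q(F_j)\ge\alpha$, then $\zeta=\mathbf 1_{F_j}/Q(F_j)$ belongs to $Z(I',\gamma)$ and violates (2.3). Hence $Q(\bigcup_jF_j)\le m\alpha=\bar\theta/2$, and $P(\bigcup_jF_j)\le\theta/2$ by (2.2). Together with admissibility, this shows that $x$ is safe.

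Say that $I'$ *serves* $x$ if $|I'|\le8h\lambda$ and $\|y(I')-x\|\le e/100$. Draw $S\subseteq I$ by including each $i$ independently with probability $\pi_i$. If $|S|\le8hW$, let $\mathcal L(S)$ consist of the subsets of $S$ with at most $8h\lambda$ elements. Otherwise, let it be empty. A set of size at most $a$ has at most $(ea/k)^k$ subsets of size at most $k$, for $0<k\le a$. With $a=8h(W+\lambda)$ and $k=8h\lambda$, this gives $|\mathcal L(S)|\le K$.

Fix $x\in X$ and let $I_x=\{i\in S:x_i=1\}$. The vector $y=y(I_x)$ has independent coordinates and mean $x$. If $\pi_i=1$, then $y_i$ is constant. Otherwise $w_iy_i\le w_i/\pi_i=1/h$. So Lemma 3.2 applies. Since $\mathbf E|S|\le hW$ and $\mathbf E|I_x|\le h\lambda$, each of the two size conditions fails with probability at most $1/8$. Therefore

$$\Pr\big(\text{some member of }\mathcal L(S)\text{ serves }x\big)\ge1/2.\tag{3.4}$$

Let $T$ be a maximal subset of $X$ whose points are at pairwise distance more than $2e/100$. By (3.4), some list $\mathcal L(S)$ serves at least half of $T$. No set serves two points of $T$, so $|T|\le2K$. Form $\mathcal L$ by choosing one serving set for each point of $T$. By maximality, every $x\in X$ is within $3e/100$ of $y(I')$ for some $I'\in\mathcal L$.

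Now let $x$ be feasible for CCILP. Since $B\ge0$ and $Ax\le b$ with positive probability, all $s_j$ are non-negative. If $\underline A_j\ne0$, round $\min\{s_j,\lambda\}+1/4$ up to a multiple of $1/2$. The result lies in $\Gamma_j$ and satisfies (3.3). If $\underline A_j=0$, the element of $\Gamma_j$ is $s_j+1/4$, which also satisfies (3.3). Lemma 3.1 gives the second assertion.

For the third, take the union of $2n$ independent lists $\mathcal L(S)$. By (3.4), some point of $X$ is left unserved with probability at most $2^n2^{-2n}$.

The last statement follows by applying the second assertion to an optimal solution of CCILP, and then the first. □

When $W$ is bounded, the set $I^*$ has $O(\ln(8m/\bar\theta))$ elements. The length of $\mathcal L$ is then polynomial in $m/\bar\theta$ and independent of $n$.

At the other extreme, take finitely many scenarios, integer data, $\theta=0$ and $t_j=1/2$. Safe 0–1 points are then feasible, and the conclusion is exact, as in [10]. If all $\pi_i$ equal $1$, $I'$ is the support of $x$ and $\gamma=s$, then $G(I',\gamma)$ is the set $\{A:Ax\le b\}$ used in the proof given there.

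**Remark 3.1** (random right-hand sides)**.** The proofs of Lemma 3.1 and of the first assertion remain valid when $b$ and $\gamma$ are random, with (3.3) read pointwise. Hence, when $\underline A=0$, Theorem 3.1 holds for any bounded random vector $b$, with $\gamma_j=b_j/t_j+1/4$. The range of $b$ does not enter $K$.

**Remark 3.2** (continuous variables)**.** Section 2.2 of [10] leaves the link open when uncertain coefficients multiply continuous variables. The first two assertions extend to $X\subseteq[0,1]^n$. Split column $i$ into $\lceil hw_i\rceil$ equal parts that share the variable $x_i$. This leaves $W$ and $wx$ unchanged and gives $\pi=hw$ on every part. Put each sampled part in $I_x$ independently with probability $x_i$. Then Lemma 3.2 and both size estimates apply, so (3.4) holds. Every finite separated subset of $X$ has at most $2K$ points, so $T$ exists, and the rest of the proof is unchanged.

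## 4. Tractability of SRILP

### 4.1. An integer linear formulation

The robust problems need no integer variables besides $x$. The following linearization is the classical one [2, 19].

**Proposition 4.1.** *Suppose that there are finitely many scenarios $(A^\omega,b^\omega)$, and write $G=G(I',\gamma)$. Then $x$ satisfies (2.3) if and only if there exist $z_j\in\mathbb R$ and $v_{j\omega}\ge0$ such that*

$$z_j+\frac1\alpha\sum_{\omega\in G}Q(\omega)v_{j\omega}\le t_j\quad(j\in J),\qquad z_j+v_{j\omega}\ge A_j^\omega x-b_j^\omega\quad(j\in J,\ \omega\in G).$$

*If $\theta=0$, this reduces to $A^\omega x\le b^\omega+t$ for all $\omega\in G$.*

*Proof.* For each $j$, maximizing the left side of (2.3) over $\zeta$ is a linear program. The displayed system says that its dual has a solution of value at most $t_j$. This dual is always feasible, and it is unbounded when $Z(I',\gamma)$ is empty. If $\theta=0$, then $1/\alpha\ge N$, so $\zeta$ can be concentrated on any single scenario of $G$. □

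### 4.2. The number of robust problems

A *safe cover* is a family of convex subsets of $[0,1]^n$ that contain only safe points and together contain all feasible solutions of CCILP. Theorem 3.1 provides such a cover. The continuous relaxation of a robust problem is also safe whenever its uncertainty set has probability at least $1-\varepsilon-\theta$, as do the sets $\{A:Ax^*\le b\}$ of [10].

Covering is necessary if one family is to reach the optimal value for every objective, because each $x\in\{0,1\}^n$ is the unique maximizer over $[0,1]^n$ for $c_i=2x_i-1$. The lower bound below does not concern formulations that are safe only at their integer points.

**Theorem 4.1.** *Let $10^6\le k\le n$, $0<t\le k/10^3$, $0<\varepsilon\le1/8$ and $0<\theta\le\varepsilon/4$. Consider instances with $m$ rows, coefficients in $[0,1]$, tolerances $t_j=t$ and $X=\{x\in\{0,1\}^n:\sum_ix_i\le k\}$. Set*

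$$\Phi=\ln\frac{2n}{k}\cdot\min\Big\{k,\ \frac{k^2}{t^2}\ln\frac m\theta\Big\}.$$

*Every such instance has a safe cover by $\exp(O(\Phi))$ sets of the form (2.3). For some such instance, every safe cover has at least $\frac12\exp(\Omega(\Phi))$ members. The implied constants are absolute.*

*Proof.* For the upper bound, apply Theorem 3.1 with $\underline A=0$, $w_i=1/t$ and $\lambda=k/t$, so that $W/\lambda=n/k$ and $|\Gamma|=1$. This gives the second term of the minimum. Keeping only one set per feasible point leaves at most $(en/k)^k$ sets, which gives the first.

For the lower bound, we construct many feasible points such that most pairs have an unsafe midpoint.

*Parameters.* Let $\ell=\lceil\log_2(2n/k)\rceil$ and $\nu=n2^{-\ell}\in(k/4,k/2]$. Let

$$M_0=\max\Big\{\frac m\varepsilon,\frac{\varepsilon}{4\theta}\Big\}\ge\max\Big\{8,\sqrt{\frac{m}{4\theta}}\Big\}.$$

Let $M$ be the largest multiple of $8$ not exceeding $\min\{M_0,\exp(k/10^5)\}$. Let $q$ be the largest odd integer not exceeding $10^{-5}\min\{k^2/t^2,\ k/\ln M\}$, and put $r=q\ell$. The hypotheses give $M\ge8$ and $q\ge1$. Also $\ln M=\Omega(\min\{k,\ln(m/\theta)\})$, and therefore

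$$r\ln M=\Omega(\Phi).\tag{4.1}$$

Set $\chi=1$ if $M\le m/\varepsilon$. Otherwise $M\le\varepsilon/(4\theta)$, and we set $\chi=-1$.

*Points and rows.* Draw independent uniform signs $\xi_{gsi}$ for $g\le r$, $s\le M$ and $i\in I$. Define rows $a_{gs}\in\{0,1\}^n$ by $a_{gsi}=(1+\chi\xi_{gsi})/2$.

Split $\{1,\dots,r\}$ into $\ell$ blocks of size $q$. For a word $\sigma\in\{1,\dots,M\}^r$, set $x_i^\sigma=1$ if, in every block, the majority of the signs $\xi_{g\sigma_gi}$ is positive. Otherwise set $x_i^\sigma=0$. Then $\sum_ix_i^\sigma$ is binomial with mean $\nu$.

The correlation between the majority of $q$ signs and one of them is

$$\rho=2^{1-q}\binom{q-1}{(q-1)/2}\ge\frac1{\sqrt{2q}}.$$

Put $\Delta=\rho\nu/16$. Then $a_{gs}x^\sigma$ is binomial, with mean $\nu/2+8\chi\Delta$ if $s=\sigma_g$, and with mean $\nu/2$ otherwise. The choice of $q$ gives

$$\Delta\ge\frac{k}{64\sqrt{2q}}>t,\qquad\frac{\Delta^2}{3\nu}\ge\frac{k}{6144\,q}\ge16\ln M.$$

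Call $g$ *good for $\sigma$* if $a_{gs}x^\sigma$ is within $\Delta$ of its mean for all $s$. By the Chernoff bound, a binomial variable of mean at most $\nu$ deviates from its mean by more than $d\le\nu$ with probability at most $2\exp(-d^2/(3\nu))$. Hence $g$ fails to be good with probability at most $2M^{-15}\le1/(64M)$.

Let $\varphi=1/(16M)$. By Markov's inequality, the fraction of indices that are not good for $\sigma$ exceeds $\varphi$ with probability at most $1/4$. Also $\Pr(x^\sigma\notin X)\le2e^{-\nu/3}\le1/4$. So we can fix the signs in such a way that a set $\Sigma$ of at least $M^r/2$ words avoids both events.

We now define $P$ and $b$ so that every $x^\sigma$ with $\sigma\in\Sigma$ is feasible, while $z=(x^\sigma+x^{\sigma'})/2$ is unsafe whenever $\sigma,\sigma'\in\Sigma$ differ in at least $r/2$ positions.

*Case $\chi=1$.* Let $m_1=\min\{m,M/8\}$ and $\mu=m_1/M\in[\varepsilon,1/8]$. With probability $\psi=16\varepsilon/(17\mu)$, choose $g$ uniformly and a uniform $m_1$-subset $R$ of $\{1,\dots,M\}$. Let $A$ consist of the rows $a_{gs}$, $s\in R$, padded with zero rows. With the remaining probability, let $A=0$. Set $b_j=\nu/2+\Delta$.

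The point $x^\sigma$ violates a row only if $g$ is not good for $\sigma$ or $\sigma_g\in R$. As $\varphi\le\mu/16$, its risk is at most $\psi(\varphi+\mu)\le\varepsilon$.

If $g$ is good for both words and $s\in\{\sigma_g,\sigma_g'\}$, then $a_{gs}z\ge\nu/2+3\Delta>b_j+t$. The set $R$ meets $\{\sigma_g,\sigma'_g\}$ with probability between $\mu$ and $2\mu$. When $\sigma_g\ne\sigma'_g$, this probability is at least $2\mu-\mu^2\ge15\mu/8$. Since $\varphi\le1/128$,

$$P(Az\not\le b+t)\ge\psi\mu\Big(\frac{23}{16}-4\varphi\Big)\ge\frac{45}{34}\,\varepsilon>\varepsilon+\theta.$$

*Case $\chi=-1$.* With probability $\psi=\varepsilon/(1-\frac7{8M})$, choose $(g,s)$ uniformly, and let $A$ have first row $a_{gs}$ and all other rows zero. With the remaining probability, let $A=0$. Set $b_j=\nu/2-7\Delta>0$.

The point $x^\sigma$ satisfies the first row when $g$ is good for $\sigma$ and $s=\sigma_g$. This has conditional probability at least $(1-\varphi)/M\ge7/(8M)$, so the risk is at most $\varepsilon$.

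If $g$ is good for both words, then $a_{gs}z\ge\nu/2-5\Delta>b_1+t$ unless $s=\sigma_g=\sigma_g'$. Thus $z$ satisfies the relaxed row with conditional probability at most $2\varphi+1/(2M)=5/(8M)$. Hence

$$P(Az\not\le b+t)\ge\psi\Big(1-\frac5{8M}\Big)=\varepsilon+\frac\psi{4M}>\varepsilon+\theta.$$

*Counting.* Suppose that a convex set of safe points contains $x^\sigma$, with $\sigma\in\Sigma$. It can contain $x^{\sigma'}$, with $\sigma'\in\Sigma$, only if $\sigma'$ differs from $\sigma$ in fewer than $r/2$ positions. There are at most $2^rM^{r/2}$ such words. A safe cover therefore has at least $\frac12(\sqrt M/2)^r\ge\frac12M^{r/6}$ members, and (4.1) completes the proof. □

In particular, take $k=n$ and fix $m$, $\varepsilon$ and $\theta$ as in the theorem. Safe covers of size $2^{o(n)}$ exist for all instances if and only if $t/\sqrt n\to\infty$. A tolerance on the right-hand sides is thus unavoidable in any subexponential safe cover.

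## 5. Application to knapsack problems: algorithmic aspects

We now take $X=\{0,1\}^n$, $c>0$, $b\ge0$ and $N$ explicit scenarios, all data being rational. The instance is *$(d,\kappa)$-regular* if we are given a partition $J_1,\dots,J_d$ of the rows and positive vectors $a^1,\dots,a^d$ such that, in every scenario,

$$a_i^v\le A_{ji}\le\kappa a_i^v,\qquad\forall v\le d,\ j\in J_v,\ i\in I.$$

A multi-dimensional knapsack with $0<\overline A_{ji}\le\kappa\underline A_{ji}$ is $(m,\kappa)$-regular. One with all weights in $[1,\kappa]$ is $(1,\kappa)$-regular, however many rows it has.

Items that are infeasible alone are deleted. Let $V$ be the optimal value and $C=\sum_ic_i$. Let $V_0>0$ be a known lower bound on $V$, for instance $V_0=C/n$.

### 5.1. An approximation scheme

**Theorem 5.1.** *Let $\eta\in(0,1)$ and $\theta\in[0,1]$ be rational. On $(d,\kappa)$-regular instances, a randomized algorithm always returns $x\in\{0,1\}^n$ with $P(Ax\le b)\ge1-\varepsilon-\theta$, and achieves $cx\ge(1-\eta)V$ with probability at least $1/2$. Up to a factor polynomial in the input size, its running time is*

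$$n^d\,(2C/V_0)^{O((d\kappa/\eta)^2\ln(8m/\bar\theta))}.$$

The algorithm combines Theorem 3.1 with the enumeration of the most profitable items [20] and randomized rounding [18]. Set $\lambda=4d\kappa/\eta$, and take $p$ and $h$ as in Section 2.2.

> **Step 0.** For each $\hat V\in\{V_0,2V_0,4V_0,\dots\}$ with $\hat V\le C$, set $w_i=\lambda c_i/(2\hat V)$ and perform Step 1. An item is *heavy* if $w_i>1/h$, and *light* otherwise.
>
> **Step 1.** For each set $H$ of at most $h\lambda$ heavy items, record $\mathbf 1_H$. Then perform Steps 2 and 3 for each choice of $\rho_v\in\{a_i^v/c_i:i\in I\}$, $v\le d$.
>
> **Step 2.** Set $t_j=\rho_v\eta\hat V/(2d)$ for $j\in J_v$. Form the *residual problem* on the light items that satisfy $a_i^v\le\rho_vc_i$ for all $v$. It has $\underline A=0$, the constraint $wx\le\lambda$, risk $\varepsilon$, and the random right-hand side $b'=b-2t-A\mathbf 1_H$.
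>
> **Step 3.** Draw $\mathcal L(S)$ for the residual problem, and take $\gamma$ as in Remark 3.1. For each admissible pair, solve the linear relaxation of SRILP. If it has an optimal solution $x$, round the coordinates independently to a 0–1 vector $x'$ of mean $x$, and record $\mathbf 1_H+x'$.
>
> **Step 4.** Return the most profitable recorded vector whose risk is at most $\varepsilon+2\theta$.

*Proof of Theorem 5.1.* The items of the residual problem satisfy $A_{ji}/t_j\le\kappa\rho_vc_i/t_j=w_i$, so Section 3 applies to it.

We have $\sum_{i\in I}w_i/\lambda\le C/(2V_0)$, and there are at most $h\sum_{i\in I}w_i$ heavy items. So the number of sets $H$ and the length of each list are both at most $(e(1+C/V_0))^{8h\lambda}$. The linear programs have polynomial size by Proposition 4.1, and risks are computed exactly from the scenarios. This gives the running time. The zero vector is recorded, so Step 4 always returns a vector.

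Let $x^*$ be optimal, and consider the iteration with $\hat V\le V<2\hat V$. Then $wx^*\le\lambda$, so the set $H$ of heavy items of $x^*$ is enumerated. If the light items of $x^*$ have total profit less than $\eta\hat V/d$, then $\mathbf 1_H$ is feasible and has profit at least $(1-\eta)V$. Assume the contrary.

For each $v$, sort the light items of $x^*$ by non-increasing ratio $a_i^v/c_i$. Let $R_v$ be the shortest prefix of profit at least $\eta\hat V/d$, and let $\rho_v$ be the ratio of its last item. A light item has profit at most $2\hat V/(\lambda h)\le\eta\hat V/d$, so $R_v$ has profit at most $2\eta\hat V/d$. In every scenario and for every $j\in J_v$,

$$\sum_{i\in R_v}A_{ji}\ge\rho_v\sum_{i\in R_v}c_i\ge2t_j .$$

Let $\tilde x$ select the light items of $x^*$ outside $R_1\cup\dots\cup R_d$. They all belong to the residual problem, and $Ax^*\le b$ implies $A\tilde x\le b'$. Thus $\tilde x$ is feasible for the residual problem, and $c\mathbf 1_H+c\tilde x\ge(1-2\eta)V$.

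By (3.4) and Lemma 3.1, with probability at least $1/2$, Step 3 solves a linear program for which $\tilde x$ is feasible. Its optimal solution $x$ has $cx\ge c\tilde x$. By Theorem 3.1, $P(Ax\le b'+t)\ge1-\varepsilon-\theta$.

Since the items are light, Lemma 3.2 applies to $x'$. With probability at least $3/4$, inequality (3.1) holds for $x'-x$, and then

$$P\big(A(\mathbf 1_H+x')\le b\big)=P(Ax'\le b'+2t)\ge1-\varepsilon-2\theta.$$

As $cx\le2\hat V$, the variance of $cx'$ is at most $4\hat V^2/(\lambda h)\le\eta^2\hat V^2/4$. By Chebyshev's inequality, $cx'\ge cx-\eta\hat V$ with probability at least $3/4$.

Altogether, the returned profit is at least $(1-3\eta)V$ with probability at least $1/4$. It remains to run the algorithm three times with parameters $\eta/3$ and $\theta/2$, and to keep the best result. □

**Corollary 5.1.** *Fix $d$, $\kappa$ and $\eta$. On $(d,\kappa)$-regular instances, a solution of profit at least $(1-\eta)V$ is found with probability at least $1/2$, with no relaxation of the capacities:*

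1. *at risk at most $\varepsilon$ in polynomial time, if $b_j\ge\beta\sum_ia_i^v$ for all $v$ and $j\in J_v$, where $\beta>0$ is fixed;*
2. *at risk at most $\varepsilon$ in quasi-polynomial time, for arbitrary capacities;*
3. *at risk at most $\varepsilon+\theta$ in polynomial time, for arbitrary capacities and fixed $m$ and $\theta>0$.*

*Proof.* The last two assertions follow with $V_0=C/n$.

For the first, let $u_i=\kappa\max_v\max_{j\in J_v}a_i^v/b_j$, so that $\sum_iu_i\le d\kappa/\beta$. Scan the items, and open a new group whenever the sum of the $u_i$ in the current group would exceed $1$. Two consecutive groups have total more than $1$, so there are at most $2d\kappa/\beta+1$ groups. Each group is a single item or fits in every scenario, and is therefore feasible. We may thus take $V_0=C/(2d\kappa/\beta+1)$. With $\theta=0$, the bound of Theorem 5.1 becomes $n^d(2mN)^{O(1)}$. □

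The first case covers any finite set of scenarios within the intervals of the test instances of [10], with $d\le5$, $\kappa=2$ and $\beta=1/3$.

### 5.2. Difficulties and restrictions

With arbitrary capacities and exact risk, polynomial time is unlikely to suffice. The Almost-Exponential Time Hypothesis (Almost-ETH) states that for no $a>0$ can 3SAT on $n$ variables be decided deterministically in time $O(2^{n^{1-a}})$. Under this hypothesis, Manurangsi [15, Theorem 1] shows that no deterministic polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, can distinguish between two cases:

- the graph has a $k$-clique;
- every $k$-vertex subgraph has at most $2^{-\sqrt{\log_2n}}\binom k2$ edges.

The reduction below resembles the planted clique reduction of [6].

**Proposition 5.1.** *Fix rational numbers $\varepsilon,\eta\in(0,1)$ and $\kappa>1$. Under Almost-ETH, no deterministic polynomial-time algorithm always finds a feasible solution of profit at least $(1/\kappa+\eta)V$, even with one row, unit profits and weights in $\{1,\kappa\}$.*

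*Proof.* Take the vertices as items and $k$ as the capacity. Let $\psi=\min\{\varepsilon,1-\varepsilon\}/n$. Each vertex $v$ defines a scenario of probability $\psi$, in which $v$ and its neighbours weigh $1$ and all other items weigh $\kappa$. Add a scenario with all weights $1$, of probability $1-\varepsilon-k\psi$, and one with all weights $\kappa$, of probability $\varepsilon-(n-k)\psi$. A $k$-clique is then a feasible solution of profit $k$.

Conversely, let $U$ be feasible with $|U|\ge(1/\kappa+\eta)k$. Then $|U|\le k$, and $U$ overflows when all weights are $\kappa$. Hence it fits in the scenarios of a set $T$ of $k$ vertices. For $v\in T$, let $n_v$ be the number of elements of $U$ equal or adjacent to $v$. From $\kappa|U|-(\kappa-1)n_v\le k$ we get $n_v\ge\eta k$.

Thus $U\cup T$ has between $k$ and $2k$ vertices and spans at least $k(\eta k-1)/2$ edges. If $k\ge2/\eta$, averaging gives a $k$-vertex subgraph with at least $\frac\eta8\binom k2$ edges. For large $n$, the algorithm would therefore distinguish the two cases. Bounded values of $k$ or $n$ are settled by enumeration. □

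## 6. Conclusion

Given a tolerance on the right-hand sides, the subset $I^*$ in Klopfenstein's theorem can be replaced by a small set from a short list, for every distribution supported in the given intervals. With finitely many scenarios, neither the risk nor the objective value is affected. In the range of Theorem 4.1, the resulting number of robust problems is optimal among safe covers, up to a constant factor in the exponent. For regular knapsack instances, the construction yields approximation schemes with exact capacity and exact risk.

The constants in our bounds are large, and no claim of practical efficiency is made. Testing the model with much smaller samples of columns is a natural next step.
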